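# Exact Edge Sampling by Effective Resistance Using Local Exploration

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a local algorithm that outputs an edge with probability exactly proportional to its weight times its effective resistance. On every connected simple graph with $n$ nodes, $m$ edges and arbitrary positive weights, it makes $O((m/n)\log^3 n)$ adjacency-list and random-node queries in expectation. It needs no preprocessing and no assumption on mixing. On weighted graphs, $\Omega((m/n)\log n)$ expected queries are necessary. In contrast, estimating the resistance of a given edge within one percent is known to need $\Omega(n)$ queries, even on sparse graphs. For unweighted graphs, a variant built on a recent local PageRank algorithm has expected running time $(m/n)\,n^{o(1)}$ in real arithmetic. At $t\le n/2$ times these costs, one obtains $t$ uniformly chosen edges of a random spanning tree with their exact joint law.**

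## I. Introduction

View a connected graph as an electrical network in which edge $e$ has conductance $c_e$. Let $R_e$ be the effective resistance between the ends of $e$. By Foster's theorem,

$$p_e=\frac{c_eR_e}{n-1} \tag{1}$$

is a probability distribution on the edges. Spielman and Srivastava [2] sample from it to sparsify a graph. It is also the law of a uniformly chosen edge of a random spanning tree [4].

Bora, Borkar, Garg and Sundaresan [1] sought a local replacement for the centralized computation in [2]. They estimated edge conductances from a random walk, with a guarantee that depends on the mixing time, and left the resulting sparsification scheme for further study. Local estimation has since met a barrier. Approximating $R_e$ for a given edge within a factor $1.01$ takes $\Omega(n)$ queries, even when $m=O(n)$ [3]. A bridge between two expanders, for example, looks locally like any other edge.

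We show that sampling faces no such barrier. On a sparse graph, an exact sample from (1) costs polylogarithmically many queries in expectation. Every edge receives its correct probability, including a hidden bridge.

The method has two steps. First, we split the measure $c_eR_e$ into one piece per node. The piece of node $z$ records where energy is dissipated when current enters at $z$ and leaks to ground throughout the graph. Second, we show that $O(k)$ queries near $z$ give a *pointwise* lower bound on this piece, valid whatever the rest of the graph looks like. The bound misses only $O(d_z\log^2 k/k)$ of the mass, where $d_z$ is the degree of $z$. The sampler explores further only when its draw falls in the missing part.

### A. Basic definitions and notations

Let $G=(V,E,c)$ be finite, undirected and connected, with $n\ge2$ nodes, $m$ edges and weights $c_e>0$. Loops and parallel edges are allowed unless $G$ is called simple. The degree $d_v$ is the *number of entries* in the adjacency list of $v$, a loop counting twice. Let $d=(d_v)$, $D=\operatorname{diag}(d)$ and $\operatorname{vol}(A)=\sum_{v\in A}d_v$. Let $\partial A$ be the set of nodes outside $A$ with a neighbor in $A$. Logarithms are natural.

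A *query* returns a uniformly random node, the degree of a given node, or a given entry of an adjacency list (the edge, its other end and its weight).

Let $L$ be the weighted Laplacian, $\chi_v$ the indicator of $v$, and $c_{uv}$ the total weight between $u$ and $v$. For an edge $e$ with ends $a,b$, write

$$\nabla_e f=f(a)-f(b),\qquad f\langle e\rangle=f(a)+f(b),\qquad \mathcal E(f)=\sum_e c_e(\nabla_ef)^2 .$$

Thus $R_e=(\chi_a-\chi_b)^{\top}L^+(\chi_a-\chi_b)$. We take $0/0=0$.

Let $A\subseteq V$ and $q>0$; the value $q=0$ is allowed if $A\neq V$. The *maximum principle* says that $f\ge0$ everywhere if $(L+qD)f\ge0$ on $A$ and $f\ge0$ off $A$. We use two families of functions.

- For $z\in A$, the function $g^A_{q,z}$ vanishes off $A$ and solves $(L+qD)g=\chi_z$ on $A$. We omit $z$ when it is fixed.
- For $y\notin A$, the function $H_y=H^A_{q,y}$ equals $\chi_y$ off $A$ and solves $(L+qD)H_y=0$ on $A$.

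These are the Green function and the exit probabilities of a random walk that leaves $v$ along $e$ at rate $c_e/d_v$ and is killed at rate $q$. They are nonnegative, $\sum_yH_y\le1$, and

$$H_y(v)=\sum_{u\in A}c_{uy}\,g^A_{q,v}(u),\qquad v\in A. \tag{2}$$

The *mass* of a function $M\ge 0$ on $(0,\infty)\times E$ is $|M|=\sum_e\int_0^\infty M(q,e)\,dq$.

### B. Related work

The local resistance estimators in [5], [6], [7] have costs governed by the spectral gap or the mixing time. Closest to our setting, Li and Yang [8] show that an $\ell_1$-regularized resistance approximates the edge resistances in aggregate, and use it to count spanning trees. An aggregate bound does not make the probability of each edge correct.

One can sample from (1) by drawing a whole spanning tree [9], [10], [11], which takes at least linear time in $n$. The sublinear samplers of [12] require marginal estimates in advance. Exact *uniform* edge sampling is treated in [13]. We know of no earlier exact sampler for (1) that makes a sublinear expected number of queries on general graphs.

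Several ingredients are borrowed. The explored set is a divisible sandpile [14], grown by an active-set rule as in [7]. Its certificate is a form of the residual bound for local PageRank [15]. Multiscale decompositions with logarithmic energy bounds appear in the localization of electrical flows [16], [17]. Lemma 8(c) is an instance of the entropy method of [18]. Exact sampling from successive bounds is classical [19]. Our contribution is the pointwise certificate (5), the bound on the mass it misses, and the resulting samplers.

## II. The sampling algorithm and its performance

For a node $z$, define

$$\mu_z(q,e)=d_z\,c_e\,(\nabla_e g^V_{q,z})^2 . \tag{3}$$

The starting point, proved in Lemma 6, is

$$\sum_z\int_0^\infty\mu_z(q,e)\,dq=c_eR_e,\qquad |\mu_z|=1-\frac{d_z}{2m}. \tag{4}$$

The function $\mu_z$ depends on the whole graph. Given $A\ni z$ and a budget $k$, we replace it by $\sigma$, where

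$$\tau(q,e)=\sum_{y\notin A}|\nabla_eH_y|,\qquad s(q,e)=\Big(|\nabla_eg^A_{q}|-\frac{\tau(q,e)}{kq}\Big)_+,\qquad \sigma=d_zc_es^2. \tag{5}$$

The adjacency lists of the nodes of $A$ determine $\sigma$. It vanishes on edges with no end in $A$, and it equals $\mu_z$ if $A=V$.

**Algorithm: GrowAndCertify**

---

1) Draw a uniform node $z$ and a uniform $U\in[0,1]$. Set $M_0=0$.
2) For $j=1,2,\dots$, set $k=k_j=2^jd_z$ and $A=\{z\}$, and do the following.

   a) While $\partial A\ne\emptyset$:

      (i) Find $x$ vanishing off $A$ with $Lx=\chi_z-d/k$ on $A$.

      (ii) If some $y\in\partial A$ has $-(Lx)(y)>d_y/k$, add the first such $y$ to $A$. Otherwise go to (b).

   b) Form $\sigma$ from $A$ and $k$ by (5). Set $M_j=\max(M_{j-1},\sigma)$.

   c) If $U<|M_j|$, draw $(q,e)$ with density proportional to $M_j-M_{j-1}$, output $e$, and halt.

   d) If $\partial A=\emptyset$, return to step 1.

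---

We call each pass from step 1 a *trial*. The steps have the following meaning.

1) Step (a) releases a unit mass of random walkers at $z$. Each node $v$ retains up to $d_v/k$ of it. Only nodes that overflow have their lists read.
2) When step (a) ends, the true potential $g^V_q$ is at most $1/(kq)$ outside $A$, for all $q$ at once.
3) The unexplored part of the graph can therefore change the potential difference across $e$ by at most $\tau/(kq)$. Hence $M_j\le\mu_z$.

*Theorem 1 (Performance of GrowAndCertify):* On every connected graph with positive weights, the algorithm outputs $e$ with probability exactly $p_e$. Its expected number of queries is

$$O\Big(\frac mn\log^3(2m)\Big).$$

For $Q\ge2$, a trial started at $z$ makes more than $Q$ queries with probability $O(d_z\log^2Q/Q)$. The constants are absolute. □

The algorithm is not told $n$, $m$ or the range of the weights. Its expected cost is within $O(\log^2 n)$ of optimal for weighted simple graphs of every density.

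*Theorem 2 (Lower bound):* For integers $\ell\ge1$ and $1\le h\le2^\ell$, there is a simple graph with $n=2^\ell+h$ and $m/n=\Theta(h)$ with the following property. Suppose that, for every positive weighting of this graph, an algorithm outputs each $e$ with probability in $[p_e/2,2p_e]$. Then for some weighting it makes at least $h\ell/32=\Omega((m/n)\log n)$ queries in expectation. □

Theorem 1 counts queries only. For running time, we charge unit cost for queries, uniform random reals, and real operations including $\log$ and $\exp$.

*Theorem 3 (Running time):* Let $G$ be connected and unweighted, and let a bound $N\ge2m$ be given. An exact sample from (1) can be drawn in expected time $(m/n)N^{o(1)}$. For a simple graph with $n$ given, this is $(m/n)n^{o(1)}$. □

The three theorems are proved in Appendices A, B and C. Theorem 3 uses the algorithms of [21] and [22] as subroutines.

Two limitations should be noted. First, the cost is small only in expectation. This is unavoidable: on the instance of Theorem 2, every exact sampler reads $\Omega(m)$ edges with positive probability. Second, the sampler does not report $R_e$. It performs the sampling step of [2], but does not supply the new edge weights of the sparsifier.

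## III. Consequences for random spanning trees

Let $T$ be a spanning tree drawn with probability $\prod_{e\in T}c_e/Z(G)$, where $Z(G)$ is the weighted number of spanning trees. Both results below are proved in Appendix D.

### A. Generating the tree one edge at a time

Contracting each sampled edge and sampling again is the sequential method for determinantal measures [20]. With our sampler, one pays only for the part of the tree that is requested.

*Corollary 4:* Let $G$ be simple and connected, with positive weights. List the edges of $T$ in uniformly random order. For $1\le t\le n-1$, the first $t$ edges can be generated with their exact joint law using

$$O\Big(m\log^3n\sum_{i=0}^{t-1}\frac1{n-i}\Big)$$

expected queries. For $t\le n/2$ this is $O(t(m/n)\log^3n)$. If $G$ is unweighted and $n$ is given, the same bounds hold for expected time, with $n^{o(1)}$ in place of $\log^3n$. □

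At $t=n-1$, this recovers Schild's $m^{1+o(1)}$ time bound [10] for unweighted graphs. For $t\le n^{1-\Omega(1)}$, the cost is sublinear in $m$.

### B. Counting trees

The auxiliary variable $q$ in step 2(c) carries information about $Z(G)$.

*Corollary 5:* Let $G$ be simple and connected with weights in $[1,W]$, where $n$ and $W$ are given. For $0<\epsilon<1$, one can estimate $n^{-1}\log Z(G)$ within $\pm\epsilon$, with probability at least $2/3$, using $O((m/n)\,\epsilon^{-2}\log^3n\,\log^2(nW))$ expected queries. □

For comparison, the estimator of [23] for unweighted graphs uses $\widetilde O(\epsilon^{-5}+\epsilon^{-2}\log^2n)$ queries, with no factor $m/n$.

## IV. Conclusion

The effective resistance of a given edge cannot in general be estimated locally. Edges can nevertheless be sampled exactly according to their resistances, at an expected query cost within a polylogarithmic factor of the average degree. Two questions remain open here. One is to close the gap of $\log^2n$ between Theorems 1 and 2. The other is to extend the running time bound to arbitrary weights.

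## Appendix A: Proof of performance of the sampling algorithm

*Lemma 6:* The identities (4) hold. For $z\in A$ we have $q\,d_z\,g^A_q(z)\le1$. If $A\ne V$, then

$$\int_0^{u}\mathcal E(g_q^A)\,dq=u\,g^A_u(z),\qquad d_z\int_0^\infty\mathcal E(g^A_q)\,dq=1. \tag{6}$$

*Proof:* Choose a $D$-orthonormal basis $(\phi_i)$ of the functions vanishing off $A$, with $L\phi_i=\lambda_iD\phi_i$ on $A$. Then $\sum_i\phi_i(z)^2=1/d_z$, and

$$g^A_q=\sum_i\frac{\phi_i(z)\phi_i}{\lambda_i+q},\qquad \mathcal E(g_q^A)=\sum_i\frac{\lambda_i\phi_i(z)^2}{(\lambda_i+q)^2}. \tag{7}$$

The first formula gives $q\,d_z\,g^A_q(z)\le1$. For $\lambda>0$, we have $\int_0^u\lambda(\lambda+q)^{-2}dq=u/(\lambda+u)$. If $A\ne V$, all $\lambda_i$ are positive, and (6) follows.

If $A=V$, exactly one eigenvalue is zero, with constant eigenfunction $(2m)^{-1/2}$. This gives $|\mu_z|=1-d_z/(2m)$. Finally, orthonormality gives

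$$\sum_zd_z(\nabla_eg^V_{q,z})^2=\sum_i\frac{(\nabla_e\phi_i)^2}{(\lambda_i+q)^2},$$

whose integral is $\sum_{\lambda_i>0}(\nabla_e\phi_i)^2/\lambda_i=R_e$. ∎

Fix $z$. Call $A\ni z$ a *$k$-screen* if $A=V$, or if some $x\ge0$ vanishing off $A$ satisfies $\chi_z-Lx\le d/k$ on all of $V$.

*Lemma 7:* Step 2(a) makes at most $2k$ queries and returns a $k$-screen with $\operatorname{vol}(A)<k$. It returns $V$ if $k>2m$. Moreover, every $k$-screen satisfies, with $\theta=1/(kq)$,

$$g^A_q\le g^V_q\le g_q^A+\theta,\qquad s\le|\nabla_eg^V_q|\le s+2\theta\tau. \tag{8}$$

In particular, $\sigma\le\mu_z$.

*Proof:* Initially $x\ge0$, since $k>d_z$. Suppose $y$ is added and $x'$ is the next solution. Then $L(x'-x)$ is zero on $A$ and positive at $y$. The maximum principle gives $x'\ge x\ge0$.

The vector $r=\chi_z-Lx$ sums to one, equals $d/k$ on $A$, and is nonnegative off $A$. A node $y$ is added only if $r(y)>d_y/k$, so $\operatorname{vol}(A\cup\{y\})<k$. Reading the lists of $A$ and the degrees of $A\cup\partial A$ thus takes at most $2k$ queries. If the loop ends with $A\ne V$, then $r\le d/k$ everywhere. So $A$ is a $k$-screen, and summing gives $k\le2m$.

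Now let $A\neq V$ be any $k$-screen; for $A=V$, (8) is trivial. We have

$$(L+qD)(x+\theta\mathbf 1-g^V_q)=Lx+qDx+d/k-\chi_z\ge0 .$$

Hence $g^V_q\le x+\theta$, so $0\le g^V_q\le\theta$ off $A$. Also

$$g^V_q-g^A_q=\sum_{y\notin A}g^V_q(y)H_y,$$

because both sides agree off $A$ and are annihilated by $L+qD$ on $A$. This difference lies in $[0,\theta]$, and its gradient on $e$ is at most $\theta\tau$ in absolute value. This proves (8). ∎

We next prove the inequalities that control $\tau$. Let $\eta(u)=u\log(1/u)$, with $\eta(0)=0$. For $g=g_q^A$ and $\theta>0$, put

$$F(e)=\frac{c_e(\nabla_eg)^2}{g\langle e\rangle+\theta},\qquad K_y(e)=c_e\,g\langle e\rangle\frac{(\nabla_eH_y)^2}{H_y\langle e\rangle},\qquad K=\sum_{y\notin A}K_y .$$

Since $\sum_yH_y\langle e\rangle\le2$, Cauchy–Schwarz gives

$$c_e\,g\langle e\rangle\,\tau^2\le2K(e). \tag{9}$$

*Lemma 8:* For all $A\ni z$, $q>0$ and $\theta>0$:

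(a) $\sum_eF(e)\le\frac12\log(1+2g(z)/\theta)$.

(b) $\sum_ec_e|\nabla_eg|\le|A|$.

(c) $\sum_eK_y(e)\le2\eta(H_y(z))$ for each $y\notin A$.

*Proof:* (a) For $u,v>0$, we have $(u-v)^2/(u+v)\le\frac12(u-v)\log(u/v)$. Apply this to the values of $g+\theta/2$. The function $f=\log(1+2g/\theta)$ is nonnegative and vanishes off $A$, so

$$2\sum_eF(e)\le f^\top Lg=f(z)-qf^\top Dg\le f(z).$$

(b) Order $A$ by decreasing $g$, and let $B$ be an initial segment. Each edge leaving $B$ carries a nonnegative outward current. These currents sum to $\sum_{v\in B}(Lg)(v)\le1$. Every edge with $\nabla_eg\ne0$ leaves one of the $|A|$ nonempty initial segments.

(c) Write $H=H_y$ and $\psi=\eta\circ H$. Then $\psi$ vanishes off $A$. Since $\eta''(u)=-1/u$, for $u>0$ and $v\ge0$ we have

$$\frac{(u-v)^2}{2(u+v)}\le\eta(u)-\eta(v)+(1+\log u)(u-v).$$

Take $a\in A$ with $u=H(a)>0$. Using $(LH)(a)=-qd_au$, we obtain

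$$\sum_bc_{ab}\frac{(H(a)-H(b))^2}{2(H(a)+H(b))}\le(L\psi)(a)-qd_au(1+\log u)\le((L+qD)\psi)(a).$$

If $H(a)=0$, then $H$ vanishes at all neighbors of $a$, and the two outer expressions are zero. Multiply by $g(a)$ and sum over $a\in A$. The left side becomes $\frac12\sum_eK_y(e)$. The right side becomes $g^\top(L+qD)\psi=\psi(z)$. ∎

Let $\omega=\sum_yH_y(z)\le1$. If $\operatorname{vol}(A)\le k$, at most $k$ terms of this sum are nonzero. Concavity of $\eta$ and the bound $\eta(u)\le\sqrt u$ then give

$$\sum_y\eta(H_y(z))\le\min\{\log(2k),\sqrt{k\omega}\}. \tag{10}$$

The next lemma is the main estimate.

*Lemma 9:* If $z\in A\ne V$, $k\ge2$ and $\operatorname{vol}(A)\le k$, then

$$1-|\sigma|\le\frac{33\,d_z\log^2(2k)}{k}.$$

*Proof:* Write $g=g^A_q$ and $\theta=1/(kq)$. By (6), $1-|\sigma|=d_z\int_0^\infty\delta(q)\,dq$, where

$$\delta(q)=\sum_ec_e\big[(\nabla_eg)^2-s^2\big]\le\sum_ec_e\min\{(\nabla_eg)^2,\;2\theta\tau|\nabla_eg|\}. \tag{11}$$

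Let $\rho=g_0^A(z)$, the effective resistance from $z$ to $V\setminus A$. We split the integral at $q_0=1/(k\rho)$ and $q_1=k^3/\rho$. The ratio $q_1/q_0=k^4$ does not depend on the weights.

*Small $q$.* By (6) and (7), $\int_0^{q_0}\delta\le q_0\,g^A_{q_0}(z)\le q_0\rho=1/k$.

*Intermediate $q$.* If $g\langle e\rangle\le\theta$, then $c_e(\nabla_eg)^2\le2\theta F(e)$. If $g\langle e\rangle>\theta$, then by (9),

$$2\theta c_e\tau|\nabla_eg|\le\theta c_e\Big[\frac{(\nabla_eg)^2}{g\langle e\rangle}+g\langle e\rangle\tau^2\Big]\le2\theta\,(F(e)+K(e)).$$

Lemma 6 gives $g(z)/\theta\le k$. Lemma 8 and (10) therefore yield

$$\delta(q)\le\theta\,[\log(1+2k)+4\log(2k)]\le6\theta\log(2k).$$

Hence $\int_{q_0}^{q_1}\delta\le24\log^2(2k)/k$.

*Large $q$.* The maximum principle on $A\setminus\{z\}$ gives $g/g(z)\le g^A_0/\rho$. The potential $g_0^A$ sends unit current out of $A$. Thus (2) gives

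$$\omega\le g(z)/\rho\le1/(q\rho).$$

Apply Cauchy–Schwarz to the second term of the minimum in (11). Use $(\nabla_eg)^2/g\langle e\rangle\le|\nabla_eg|$, then Lemma 8(b,c), (9) and (10):

$$\delta(q)\le2\theta\Big(\sum_ec_e|\nabla_eg|\Big)^{1/2}\Big(2\sum_eK(e)\Big)^{1/2}\le4\theta\,(k^3\omega)^{1/4}\le\frac4{kq}\Big(\frac{q_1}q\Big)^{1/4}.$$

Hence $\int_{q_1}^\infty\delta\le16/k$.

The three bounds sum to $(17+24\log^2(2k))/k\le33\log^2(2k)/k$. ∎

*Proof of Theorem 1:* Fix $z$. By Lemma 7, the functions $M_j$ increase to $\mu_z$ in finitely many stages. Stage $j$ produces the output with probability $|M_j|-|M_{j-1}|$. So a trial outputs $(q,e)$ with density $\sum_j(M_j-M_{j-1})=\mu_z$.

Averaging over $z$ and using (4), a trial outputs $e$ with probability $c_eR_e/n$. It succeeds with probability $1-1/n\ge1/2$. Trials are independent, so the final output has law (1).

Stage $j+1$ is reached only if stage $j$ has $A\ne V$ and $U\ge|M_j|$. This requires $k_j\le2m$. By Lemma 9, it has probability at most $33\,d_z\log^2(2k_j)/k_j$. The expected number of queries in a trial from $z$ is therefore at most

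$$1+4d_z+\sum_{j:\,k_j\le2m}4k_j\cdot\frac{33\,d_z\log^2(2k_j)}{k_j}=O(d_z\log^3(2m)).$$

The mean of $d_z$ is $2m/n$, and Wald's identity gives the bound on the total.

The first $j$ stages use at most $4k_j$ queries. For the tail bound, take the largest $j$ with $4k_j\le Q$, so that $k_j>Q/8$. If there is no such $j$, then $Q<8d_z$ and the bound is trivial. ∎

## Appendix B: Proof of the lower bound

Let $S=2^\ell$ and $\Gamma=32S^4$. Take a path $v_1,\dots,v_S$ and $h$ hubs. Join each hub to each path node by a *spoke* of weight 1. Give $e_i=v_iv_{i+1}$ the weight $\Gamma^{\ell-r}$, where $2^r$ is the largest power of two dividing $i$.

The *blocks* of $e_i$ are $\{v_{i-2^r+1},\dots,v_i\}$ and $\{v_{i+1},\dots,v_{i+2^r}\}$. Path edges inside either block have weight at least $\Gamma c_{e_i}$.

The cut around $\{v_1,\dots,v_i\}$ has weight at most $c_{e_i}+S^2\le2c_{e_i}$. Hence $c_{e_i}R_{e_i}\ge1/2$, and the algorithm outputs $e_i$ with probability at least $1/(8S)$.

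Fix a hub and two of its spokes, one to each block of $e_i$. Raise both weights to $\Gamma^{\ell+1}$. The ends of $e_i$ are now joined by a path of at most $S$ edges, each of weight at least $\Gamma c_{e_i}$. So $p_{e_i}\le1/\Gamma$ in the modified graph.

The event that the algorithm outputs $e_i$ without reading either spoke has the same probability in both graphs, namely at most $2/\Gamma$. A union bound over at most $S^3$ choices of the two spokes gives at most $1/(16S)$.

Thus, with probability at least $1/(16S)$, the algorithm outputs $e_i$ after reading, for every hub, all its spokes to one of the two blocks. This takes at least $h2^r$ queries. These events are disjoint for different $i$, and the numbers $2^r$ sum to $\ell S/2$ over $1\le i<S$. The expected number of queries is at least $h\ell/32$. ∎

## Appendix C: Proof of the running time bound

We use two known algorithms.

**Local PageRank** ([21]; see also [7, Sec. 1.2]). Given a node $z$ of a simple unweighted graph and $\alpha,\epsilon\in(0,1)$, one can compute $x\ge0$ with

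$$0\le\chi_z-((1-\alpha)L+\alpha D)x\le\epsilon d, \tag{12}$$

with expected time and support volume at most $\epsilon^{-1-o(1)}$. We need only the weaker bound $N^{o(1)}/\epsilon$, when $1/\alpha$, $1/\epsilon$ and the graph size are polynomial in $N$. Since (12) and the volume can be checked, restarting makes both guarantees certain.

**Linear solves** [22]. A symmetric, positive definite, diagonally dominant system with $v$ nonzero entries can be solved to relative energy-norm error $\xi$ in expected time $v\log^{O(1)}(2v)\log(1/\xi)$.

*Lemma 10:* For unweighted $G$ and $2d_z\le k\le2N^2$, a $k$-screen of volume at most $kN^{o(1)}$ can be found in expected time $kN^{o(1)}$.

*Proof:* Subdivide each edge into three. This gives a simple graph $G'$ with at most $2N$ nodes, whose lists are easily simulated. Apply (12) to $G'$ with $\epsilon=1/(6k)$ and $\alpha=\epsilon/(4N)$. The support $A'$ of $x$ contains $z$, since $\epsilon d_z<1$. If $A'$ is all of $G'$, return $V$.

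Otherwise $\tilde x=(1-\alpha)x$ satisfies $L'\tilde x\le\chi_z$. By the maximum principle, $\tilde x$ is at most the resistance from $z$ to the complement of $A'$, which is at most $2N$. So $x\le4N$, and (12) gives $\chi_z-L'\tilde x\le2\epsilon d'$.

For $v\in V$, let $f_v$ equal $\chi_v$ on $V$ and be linear along subdivided edges. Then $f_v^\top L'\tilde x=\frac13(L\tilde x|_V)(v)$ and $f_v^\top d'=3d_v$. Pairing the last inequality with each $f_v$ gives $\chi_z-L(\tilde x|_V/3)\le d/k$. Return $A'\cap V$. ∎

*Proof of Theorem 3:* Let $J=\lceil\log_2N\rceil$ and $k_j=2^jd_z$. For $1\le j<J$, take a $k_j$-screen $A_j$ from Lemma 10, and let $A_J=V$. These sets use independent randomness and are constructed only when needed. We condition on them when computing the output law.

A subscript $j$ will refer to $(A_j,k_j)$; for example, $g_j=g_q^{A_j}$. For $j=0$, set $g_j=s_j=K_j=M_j=0$. Let $M_j=\max_{i\le j}\sigma_i$ and $\Delta_j=M_j-M_{j-1}$. By Lemma 7, $\sum_{j=1}^J\Delta_j=\mu_z$. We sample these increments by rejection, without computing their masses.

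*Step 1: a dominating function.* Put $\theta=1/(k_{j-1}q)$, and form $F_j$ from $g_j$ and this $\theta$. We claim that

$$\Delta_j\le d_z\theta\,(4F_j+8K_{j-1}). \tag{13}$$

We have $\Delta_j\le d_z(s_j^2-s_{j-1}^2)_+$ and $s_j\le|\nabla_eg_j|$. Also $g_j\le g^V_q\le g_{j-1}+\theta$. This follows from (8), using $g^V_q\le g^V_q(z)\le1/(qd_z)$ when $j=1$. Let $X=g_j\langle e\rangle+\theta$.

If $g_{j-1}\langle e\rangle\le\theta$, then $X\le4\theta$, so $s_j^2\le4\theta F_j$. Otherwise $j\ge2$ and $X\le4g_{j-1}\langle e\rangle$. By (8), $s_j-s_{j-1}\le2\theta\tau_{j-1}$, and hence

$$s_j^2-s_{j-1}^2\le4\theta\tau_{j-1}|\nabla_eg_j|\le4\theta F_j+\theta X\tau_{j-1}^2 .$$

Now (9) proves (13).

Let $P_j(q,e)$ be the right side of (13) for $N^{-4}\le q\le N$, and let it be $d_z(\nabla_eg_j)^2$ otherwise. Then $\Delta_j\le P_j$, and $\sum_eP_j(q,e)\le\beta_j(q)$, where

$$\beta_j(q)=\begin{cases}N^3,&q<N^{-4},\\ 40\cdot2^{-j}\log(2N)/q,&N^{-4}\le q\le N,\\ 2/q^2,&q>N.\end{cases}$$

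The first case follows from Lemma 8(b). The second follows from Lemma 8(a,c), (10), $d_z\theta=2^{1-j}/q$ and $2^j\le2N$. The third follows from (7), since $\lambda_i\le2$ in an unweighted graph. Put $B_j=\int\beta_j=O(2^{-j}\log^2N)$ and $B=\sum_jB_j$. These numbers do not depend on $z$.

*Step 2: a trial.* Draw $z$ uniformly, and draw $(j,q)$ with density $\beta_j(q)/B$. Propose $e$ with probability $P_j(q,e)/\beta_j(q)$, and accept it with probability $\Delta_j(q,e)/P_j(q,e)$. Repeat if nothing is accepted.

By (4), a trial outputs $e$ with probability $c_eR_e/(nB)$. So the final output has law (1), and the expected number of trials is at most $2B$.

*Step 3: the number of solves.* One solve gives $g_j$, and thus all $F_j(e)$ and $(\nabla_eg_j)^2$. This suffices for the proposal when $q\notin[N^{-4},N]$.

For the other $q$, a second solve gives $g_{j-1}$ and, by (2), all $H_y(z)$ for $A_{j-1}$. Inside $[0,\beta_j(q)]$, reserve an interval of length $4d_z\theta F_j(e)$ for each edge. Reserve one of length $16d_z\theta\,\eta(H_y(z))$ for each boundary node $y$. These fit, by the estimate that gave $\beta_j$.

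Draw a uniform point. If it falls in the interval of $y$, solve for $H_y$ and subdivide that interval into pieces of length $8d_z\theta K_y(e)$. These fit by Lemma 8(c). Propose the edge that owns the point, if there is one. This realizes the required proposal law.

For the proposed edge $e=ab$, solve on each $A_i$, $i\le j$, with those of the sources $z,a,b$ that lie in $A_i$. By (2), this gives all $s_i(q,e)$, and hence $\Delta_j(q,e)$. It also gives $P_j(q,e)$. A trial at level $j$ thus needs $O(j)$ solves, each of size at most $k_jN^{o(1)}$.

*Step 4: exact decisions from approximate solves.* Let $\Lambda$ stand for quantities of size $(N(q+1/q))^{O(1)}$. Solve each system to entrywise error $\xi$. This error can be certified, since it is at most $1/q$ times the largest residual entry. Clip the approximations to their known ranges.

All interval endpoints, as well as $P_j$ and $\Delta_j$, are built from the solutions by sums, products, maxima, absolute values, $\eta$, and the maps $(u,v)\mapsto(u-v)^2/(u+v+w)$ with $w\ge0$. These last maps are uniformly Lipschitz on $u,v\ge0$, and $\eta$ is Hölder continuous of order $1/2$. So all these quantities are known within $\Lambda\sqrt\xi$.

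There are $N^{O(1)}$ endpoints and $1/\beta_j\le\Lambda$. The proposal is therefore undecided with probability at most $\Lambda\sqrt\xi$. Acceptance compares $U'P_j$ with $\Delta_j$ for a uniform $U'$. The probability that a given $e$ is proposed and this comparison is undecided is at most $(P_j/\beta_j)\cdot\Lambda\sqrt\xi/P_j$. Summing over $e$ again gives a bound of the form $\Lambda\sqrt\xi$.

Start with $\xi=1/2$ and square it until both decisions are certain, keeping the uniform draws fixed. The decisions agree with the exact ones almost surely. The expected sum of $\log(1/\xi)$ over the rounds is $O(\log\Lambda)$. Under the density $\beta_j/B_j$, this has mean $O(\log N)$.

A trial at level $j$ thus takes expected time $2^jd_zN^{o(1)}$. The total expected time is at most

$$2B\sum_{j=1}^J\frac{B_j}{B}\,2^j\,\frac{2m}{n}\,N^{o(1)}=\frac mn\,N^{o(1)}.\qquad\blacksquare$$

## Appendix D: Proofs of the corollaries

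*Proof of Corollary 4:* Kirchhoff's formula states that $\mathbb P(e\in T)=c_eR_e$, so the first edge has law (1). Given the first $i$ edges, the others form a uniformly ordered random spanning tree of the graph with those edges contracted [4]. Keeping all loops, that graph has $n-i$ nodes and $m$ edges.

Store each merged node as a balanced tree of its members and their degrees. A degree or list query then costs $O(1)$ original queries and $O(\log n)$ time. To draw a uniform merged node, draw original nodes until a designated representative appears. This takes $n/(n-i)\le2m/(n-i)$ draws on average. Apply Theorem 1, or Theorem 3 with $N=n^2$, and sum over $i$. ∎

*Proof of Corollary 5:* Let $\lambda_1,\dots,\lambda_{n-1}$ be the positive eigenvalues of $D^{-1}L$. They lie in $[n^{-3},2W]$. By (7), the variable $q$ drawn by GrowAndCertify has density

$$\frac1{n-1}\sum_i\frac{\lambda_i}{(\lambda_i+q)^2}.$$

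So $\log q$ is distributed as $\log\lambda_i$, for a uniform $i$, plus an independent standard logistic variable. The latter has mean zero and variance $\pi^2/3$. The matrix-tree theorem gives $\prod_i\lambda_i=2mZ(G)/\prod_vd_v$, and therefore

$$\log Z(G)=(n-1)\,\mathbb E\log q+\sum_v\log d_v-\log(2m).$$

By Chebyshev's inequality, $O(\epsilon^{-2}\log^2(nW))$ samples estimate both $\mathbb E\log q$ and the average of $\log d_v$ within $\epsilon/4$, with probability at least $2/3$. If $\epsilon\ge4(\log n)/n$, the term $\log(2m)/n$ is at most $\epsilon/2$ and can be dropped. Otherwise, reading the whole graph is within the stated budget. ∎
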